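\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\renewcommand{\phi}{\varphi}
\newcommand{\Val}{\mathbf{Value}}
\newcommand{\Ags}{\mathit{Ags}}
\newcommand{\OS}{\odot_{\mathcal S}[\alpha]}
\newcommand{\OB}{\odot_{\mathcal B}[\alpha]}
\newcommand{\LJ}{\mathcal L_{\mathsf J}}
\newcommand{\Init}{\mathit{Init}}

\title{The Deontic Stit Logic of Conditional Dominance and Justified Choice
Is Not Axiomatizable over Bayesian Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ram\'irez Abarca and Broersen introduced a stit logic in which one sense of
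obligation comes from dominance and another from expected utility. They aimed to
explain when beliefs justify a choice, and they proposed that obligations be made
conditional on new information. We extend their language so that both oughts can be
conditioned on settled facts, and so that one can say that an agent's actual choice
was justified, in the sense that it maximized conditional expected utility. Call a
model Bayesian if each agent's beliefs about the state have full support and do not
depend on her own act. We prove that validity over finite Bayesian models is
$\Pi^0_1$-complete, so that no effective proof system is sound and complete for them.
The lower bound holds already for one agent, a uniform prior, and utilities $0$ and
$1$. We also locate the boundary, for every finite set of agents. The same language is
decidable over finite models whose beliefs may depend on acts. Over finite Bayesian
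models, it is decidable if either the dominance ought or the justification constant is
used only unconditionally.
\end{abstract}

\section{Introduction}

Dominance and expected utility are the two basic criteria of choice under uncertainty,
and each has been used to define obligation in stit theory. Horty's ought-to-do
\cite{horty01} selects undominated actions, as do its epistemic and subjective
variants \cite{horty19,rb19}. Ram\'irez Abarca and Broersen \cite{rb21} added
probabilistic beliefs and a \emph{doxastic} ought, which selects the actions of
greatest expected utility. They wanted a logic that explains when an agent's beliefs
justify what she did, with a proof system that could be used to verify artificial
agents. Their concluding section asks for obligations that are revised when something
is learned. It points to Horty's conditional oughts as a guide, and it leaves the
axiomatization of conditional doxastic oughts open. This paper asks how far that
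program can be carried.

Their running example, taken from \emph{The Verdict}, shows what has to be expressed.
A doctor who thinks it likely that a patient has fasted administers an anesthetic, and
the patient dies. We excuse her because \emph{what she actually did} was best by her
lights, although it would not have been best \emph{given} that the patient had eaten.
This calls for conditioning. It also calls for a formula saying that the actual choice
was optimal, since an ought only lists what all optimal choices have in common. The
example has a further feature: the doctor's probability that the patient has fasted is
the same whichever action she takes. This independence of states from acts is built
into Savage's decision theory \cite{savage} and into the usual notion of a best
response. The models of \cite{rb21}, like Jeffrey's theory \cite{jeffrey}, do not
require it. We call a model \emph{Bayesian} if its beliefs are independent in this
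sense and have full support.

We show that these requirements together rule out a complete proof system. Let $\LJ$
be the language of \cite{rb21} with conditional subjective and doxastic oughts and
with conditional justification constants, all conditioned on settled facts. Models are
finite and have one value function, and the set of agents is any non-empty finite set.
\begin{itemize}
\item Validity of $\LJ$-formulas over Bayesian models is $\Pi^0_1$-complete. Hardness
needs only one agent facing a matrix of zeros and ones with a uniform prior
(Theorem~\ref{thm:main}).
\item Validity of $\LJ$-formulas over all models is decidable
(Theorem~\ref{thm:dec}(a)).
\item Over Bayesian models, validity becomes decidable if either justification or the
subjective ought is used only unconditionally (Theorem~\ref{thm:dec}(b),(c)).
\end{itemize}
Thus the choice between Savage's and Jeffrey's treatment of belief determines whether
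this logic can be axiomatized, although the language has no numerals, temporal
operators, groups, or common knowledge. Admitting countably infinite Bayesian models
makes validity $\Pi^1_1$-hard (Theorem~\ref{thm:inf}).

The closest earlier results are positive. Murakami \cite{murakami} axiomatized the
unconditional dominance ought and proved it decidable, and Lyon and van Berkel
\cite{lyon} give proof-search procedures for it. The completeness theorems of
\cite{rb19,rb21,ra23} concern models with a separate value function for each ought.
Constants for optimal choice are familiar from deontic logic \cite{anderson} and from
epistemic game theory. Bjorndahl, Halpern and Pass \cite{bhp} axiomatize them for a
fixed game, and Cignarale \cite{cignarale} uses them in a logic of action models. In
those two settings the available actions are listed in advance, whereas a stit formula
leaves them open. Herzig and Schwarzentruber \cite{herzig} showed that group stit is
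undecidable and not finitely axiomatizable, by an argument that needs three agents.

Section~\ref{sec:models} recalls the models. Section~\ref{sec:just} defines the
language, and Section~\ref{sec:bayes} motivates the Bayesian class.
Section~\ref{sec:neg} proves the negative results and Section~\ref{sec:pos} the
positive ones.

\section{Epistemic Deontic Stit with Beliefs}\label{sec:models}

Fix a non-empty finite set $\Ags$ of agents. We use the \emph{dcpbt}-models of
\cite{rb21}.

\begin{definition}[Models]
A \emph{model} is based on a non-empty finite set of moments, strictly partially
ordered without backward branching. A \emph{history} is a maximal chain, and an
\emph{index} is a pair $\langle m,h\rangle$ with $m\in h$. We identify a moment, or a
set of moments, with the set of its indices. The model has the following components.
\begin{itemize}
\item For each agent $\alpha$, a partition of each moment into \emph{cells}. Histories
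that share a later moment lie in the same cell ($\mathtt{NC}$). Any selection of one
cell per agent at a moment has non-empty intersection ($\mathtt{IA}$).
\item For each $\alpha$, an equivalence relation $\sim_\alpha$ on indices. Its classes
are unions of cells of $\alpha$ ($\mathtt{OAC}$). If some index of $m$ is related to
an index of $m'$, then every index of $m$ is ($\mathtt{Unif\text{-}H}$).
\item For each $\alpha$, a conditional probability function $\mu_\alpha$. For every
non-empty set $E$ of indices, $\mu_\alpha(\cdot\mid E)$ is a probability measure
concentrated on $E$. Moreover,
$\mu_\alpha(E_1\cap E_2\mid E)=\mu_\alpha(E_1\mid E_2\cap E)\,\mu_\alpha(E_2\mid E)$
whenever $E_2\cap E\ne\emptyset$.
\item A real-valued function $\Val$ on histories, which we also apply to indices, and
a valuation assigning a set of indices to each atom.
\end{itemize}
\end{definition}

\begin{remark}\label{rem:rank}
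The definition in \cite{rb21} also lets $\mu_\alpha(\cdot\mid E)$ be constantly $1$.
We reserve this for $E=\emptyset$, as the weak consistency axiom of that paper
requires. We use the standard description of such functions (see \cite{halpern}). Each
index has a natural-number \emph{rank} and a positive \emph{weight}, and
$\mu_\alpha(\cdot\mid E)$ normalizes the weights on the indices of least rank in $E$.
Any ranks and weights define a conditional probability function. Conversely, give rank
$0$ to the support of the unconditional measure, condition on the remaining indices,
and repeat.
\end{remark}

\begin{definition}[Decision problems]
An \emph{act} of $\alpha$ is a $\sim_\alpha$-class. Two moments belong to the same
\emph{problem} of $\alpha$ if some act meets both. By $(\mathtt{Unif\text{-}H})$,
problems partition the moments, and each act of a problem meets all its moments. A
\emph{state} for $\alpha$ at $m$ is an intersection of one cell at $m$ for each other
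agent (it is $m$ itself if there is no other agent). By $(\mathtt{IA})$ and
$(\mathtt{OAC})$, each act of a problem meets each of its states.
\end{definition}

\begin{definition}[Dominance and expected utility]
Let $x,x'$ be two cells of $\alpha$ at $m$, or two acts of $\alpha$ meeting $m$. Write
$x\preceq_m x'$ if $\Val(w)\le\Val(w')$ for every state $S$ at $m$, every
$w\in x\cap S$ and every $w'\in x'\cap S$. This relation is transitive, but it need
not be reflexive. A cell $L$ at $m$ is \emph{objectively optimal} if $L\preceq_m L'$
implies $L'\preceq_m L$ for all cells $L'$ of $\alpha$ at $m$.

Let $D$ be a non-empty set of moments of a problem. Write $x\preceq_D x'$ if
$x\preceq_m x'$ for all $m\in D$, and let $\prec_D$ be the strict part of $\preceq_D$.
An act $x$ is \emph{admissible given $D$} if there is no act $x'$ with $x\prec_D x'$.
It is \emph{best given $D$} if it maximizes, among the acts of the problem,
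\[
EU(x\mid D):=\sum_{w\in x\cap D}\mu_\alpha(\{w\}\mid x\cap D)\,\Val(w).
\]
Given $D=\emptyset$, every act counts as admissible and best. When $D$ is the whole
problem we omit it.
\end{definition}

By finiteness, an act that is not admissible given $D$ is strictly dominated on $D$ by
one that is.

\section{Introducing Justification and Conditional Oughts}\label{sec:just}

\begin{definition}[Language]
The language $\LJ$ is given by the grammar
\[
\phi::=p\mid\neg\phi\mid\phi\wedge\phi\mid\square\phi\mid[\alpha]\phi\mid
K_\alpha\phi\mid B_\alpha^\phi\phi\mid\odot[\alpha]\phi\mid
\OS^\phi\phi\mid\OB^\phi\phi\mid J_\alpha^\phi .
\]
Superscripts are called \emph{conditions}. The condition $\top$ is omitted, and an
operator carrying it is \emph{unconditional}.
\end{definition}

We read $J_\alpha^\psi$ as `given $\psi$, the choice that $\alpha$ made was
justified.'

\begin{definition}[Truth conditions]
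Let $w$ be an index at $m$, and let $x_w$ be the act of $\alpha$ containing it. The
formulas $\square\phi$, $[\alpha]\phi$ and $K_\alpha\phi$ hold at $w$ if $\phi$ holds
throughout $m$, throughout $\alpha$'s cell at $w$, and throughout $x_w$, respectively.
Write $\|\phi\|$ for the set of indices at which $\phi$ holds. Let $D_\psi$ consist of
the moments of $\alpha$'s current problem at which $\square\psi$ holds. Then, at $w$,
\[
\begin{array}{lll}
B_\alpha^\psi\phi&\text{iff}&\mu_\alpha(\|\phi\|\mid\|\psi\|\cap x_w)=1,\\
\odot[\alpha]\phi&\text{iff}&L\subseteq\|\phi\|\text{ for each objectively optimal
cell $L$ of $\alpha$ at $m$},\\
\OS^\psi\phi&\text{iff}&x\cap D_\psi\subseteq\|\phi\|\text{ for each act $x$
admissible given }D_\psi,\\
\OB^\psi\phi&\text{iff}&x\cap D_\psi\subseteq\|\phi\|\text{ for each act $x$ best
given }D_\psi,\\
J_\alpha^\psi&\text{iff}&x_w\text{ is best given }D_\psi .
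\end{array}
\]
\end{definition}

The unconditional oughts are those of \cite{rb21}. Conditioning restricts the problem
to the moments where $\psi$ is settled, so the agent learns about her circumstances
and keeps all her acts. The unconditional $J_\alpha$ is the stit counterpart of the
rationality constant of \cite{bhp}.

\subsection{Example}

\begin{example}\label{ex:verdict}
The left table shows the doctor's problem in \cite{rb21}, where $e$ says that the
patient has eaten and $a$ that the anesthetic is supplied. Each entry gives a utility
and, in parentheses, the probability of the column given the row.
\[
\begin{array}{c|cc}
&\neg e&e\\\hline
a&1\ (.9)&-1\ (.1)\\
\neg a&0\ (.9)&0\ (.1)
\end{array}
\qquad\qquad
\begin{array}{c|cc}
&\neg e&e\\\hline
a&2\ (.1)&0\ (.9)\\
\neg a&1\ (.9)&0\ (.1)
\end{array}
\]
At the actual index, where $a\wedge e$ holds, the formula
$J_\alpha\wedge\neg J_\alpha^e\wedge\OS^e\neg a$ is true. It expresses the excuse
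described in the introduction.

The right table is the variation in \cite[Section 5]{rb21}. Supplying dominates
refusing, but its expected utility is $.2$ against $.9$. Hence
$\OS a\wedge\OB\neg a$ holds, and the doctor has incompatible obligations.
\end{example}

\section{Introducing Bayesian Models}\label{sec:bayes}

\begin{definition}[Independent and Bayesian models]
Agent $\alpha$'s beliefs are \emph{independent} in one of her problems if
$\mu_\alpha(S\mid x)=\mu_\alpha(S\mid x')$ for all its states $S$ and acts $x,x'$. A
model is \emph{independent} if this holds for every agent and problem. It is
\emph{Bayesian} if, in addition, each $\mu_\alpha$ gives every index positive
unconditional probability.
\end{definition}

Suppose that beliefs are independent in a problem, and let $D$ be a set of its
moments. Since $D$ is a union of states, $P(D):=\mu_\alpha(D\mid x)$ does not depend
on $x$. Put
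\[
U_D(x):=\sum_{w\in x\cap D}\mu_\alpha(\{w\}\mid x)\,\Val(w).
\]
This quantity is additive over disjoint sets $D$.

\begin{lemma}\label{lem:mono}
Suppose that beliefs are independent in a problem.
\begin{enumerate}[(i)]
\item If $P(D)>0$, then $EU(x\mid D)=U_D(x)/P(D)$. So the best acts given $D$ are the
maximizers of $U_D$.
\item If $x\preceq_D x'$, then $U_D(x)\le U_D(x')$. If moreover every index has
positive probability, equality implies $x'\preceq_D x$.
\end{enumerate}
\end{lemma}

\begin{proof}
Item (i) is the chain rule. For (ii), each state $S\subseteq D$ has the same
probability under $x$ and $x'$, and no value on $x\cap S$ exceeds a value on
$x'\cap S$. Summing over $S$ gives the inequality. With full support, equality forces
$\Val$ to be constant on each set $(x\cup x')\cap S$.
\end{proof}

The conflict in Example~\ref{ex:verdict} is that of Newcomb's problem \cite{nozick}.
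The next observation, a version of a familiar point, shows that independence is exactly
what excludes it.

\begin{proposition}\label{prop:newcomb}
Suppose that $\mu_\alpha$ gives every index positive probability. Consider a problem
of $\alpha$ no two of whose moments lie on one history. Beliefs are independent in it
iff, for every value function, every best act is admissible.
\end{proposition}

\begin{proof}
Lemma~\ref{lem:mono} gives one direction. For the other, suppose that
$0<\varepsilon<\mu_\alpha(S\mid x)-\mu_\alpha(S\mid x')$. Give $x$ value $1$ on $S$
and $0$ elsewhere. Give $x'$ value $1+\varepsilon$ on $S$ and $\varepsilon$ elsewhere,
and give all other acts value $-1$. Then $x$ is best and $x\prec x'$.
\end{proof}

\begin{definition}[Matrix models]
Fix an agent $\alpha$. A finite real matrix and a valuation determine a \emph{matrix
model}. Its root has one successor for each column. That successor has one terminal
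successor for each row, and the value of the resulting history is the matrix entry. The
column moments form one problem of $\alpha$, whose acts are the rows and whose cells
are singletons. In every other case, an agent's only cell at a moment is the whole
moment, and this cell is also her act. All beliefs come from the uniform distribution
on indices.
\end{definition}

Matrix models are Bayesian.

\section{Non-Axiomatizability}\label{sec:neg}

\begin{theorem}\label{thm:main}
Let $\mathcal C$ be any class of independent models that contains all matrix models
with entries in $\{0,1\}$. The set of $\LJ$-formulas valid on $\mathcal C$ is
$\Pi^0_1$-hard, and so it is not recursively enumerable. This holds already for
formulas built with $\square$, $B_\alpha$, $J_\alpha^\psi$ and $\OS^\psi$ for a single
agent $\alpha$. For the class of Bayesian models, validity is $\Pi^0_1$-complete.
\end{theorem}

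The idea is to let each act store one step of a computation in its utilities.
Justification constants impose linear relations among the utilities of a single act,
which makes the step correct. A subjective ought then requires another act that
dominates the first on a chosen event. We store each number together with its negative,
so the dominating act must copy the output of the step exactly. Two such oughts, used
in alternation, keep the computation going.

\subsection{Counter machines as linear conditions}

A \emph{machine} has finitely many locations $0,1,\dots$, one of them \emph{marked},
and two counters ranging over $\mathbb N$. It has finitely many instructions. Each
leads from a location $\ell$ to a location $\ell'$, and it increments a counter,
decrements a positive counter, requires a counter to be zero, or does nothing. Runs
start at location $0$ with both counters zero. A run is \emph{recurring} if it is
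infinite and visits the marked location infinitely often.

We use two known facts. Halting of deterministic machines is $\Sigma^0_1$-complete
\cite{minsky}. Existence of a recurring run for nondeterministic machines is
$\Sigma^1_1$-hard \cite{alur}.

Fix a machine, and consider vectors $u=(\delta,q,c_1,c_2,t)\in\mathbb R_{\ge0}^5$.
Here $\delta$ is a unit of measurement and $t$ is a timer. Let $\Init(u)$ say that
$\delta>0$ and $q=c_1=c_2=0$. Let $T(u,u')$ say that either $u=u'=0$, or
$\delta'=\delta>0$ and, for some instruction from $\ell$ to $\ell'$,
\begin{itemize}
\item $q=\ell\delta$ and $q'=\ell'\delta$;
\item $c_j'=c_j+\delta$ if it increments counter $j$, $c_j=c_j'+\delta$ if it
decrements counter $j$, $c_j=c_j'=0$ if it tests counter $j$, and $c'_j=c_j$
otherwise;
\item $t=t'+\delta$, unless $\ell$ is marked.
\end{itemize}
A \emph{path} is an infinite sequence $u_0,u_1,\dots$ in $\mathbb R_{\ge0}^5$ such
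that $\Init(u_0)$ and $T(u_k,u_{k+1})$ for all $k$.

\begin{lemma}\label{lem:path}
If there is a path, the machine has a recurring run. If the machine has a recurring
run, there is a path in $\mathbb N^5$. If that run is eventually constant, the path can
be taken eventually constant.
\end{lemma}

\begin{proof}
Along a path $\delta$ is a positive constant, and the triples $(q,c_1,c_2)/\delta$
form a run. The timer is non-negative and loses $\delta$ at each unmarked step, so the
run is recurring. Conversely, take $\delta=1$ and let $t$ be the number of steps until
the next visit to the marked location, with $t=0$ at such a visit.
\end{proof}

Both $\Init$ and $T$ are Boolean combinations of inequalities between sums of
variables, where repeated variables and empty sums are allowed. We put these in a
routine normal form. A \emph{zero test} is a statement $a=0$.

\begin{lemma}\label{lem:normal}
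From finitely many such inequalities one can compute a finite set $V$ containing their
variables, a set $\mathcal E$ of equations $a+a'=a''$ in three distinct variables of
$V$, and a Boolean combination $\gamma$ of zero tests, with the following properties.
\begin{enumerate}[(i)]
\item Each assignment of natural numbers to the original variables extends to a
solution of $\mathcal E$ and $\gamma$ in natural numbers. The zero assignment on $V$ is
a solution.
\item On non-negative real solutions of $\mathcal E$ and $\gamma$, each of the
inequalities is equivalent to a specified zero test.
\end{enumerate}
\end{lemma}

\begin{proof}
Add a variable $o$ and put $o=0$ in $\gamma$. Compute each sum from $o$ by adding one
summand at a time, storing each result in a fresh variable. An inequality now has the
form $a\le a'$. Add fresh variables $d,d',k$, the equations $a+d=k$ and $a'+d'=k$, and
the conjunct $d=0\vee d'=0$. Then $a\le a'$ iff $d'=0$.
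\end{proof}

\subsection{The reduction}

Take two disjoint five-tuples of variables $u^0,u^1$, called \emph{banks}, and one
more variable $b$. Apply Lemma~\ref{lem:normal} to the inequalities in
\[
\Theta:=\bigl(b=0\wedge T(u^0,u^1)\bigr)\vee\bigl(b\ne0\wedge T(u^1,u^0)\bigr),
\qquad
\Theta_0:=\bigl(b=0\wedge\Init(u^0)\bigr).
\]
We obtain $V,\mathcal E,\gamma$, and we regard $\Theta$ and $\Theta_0$ as Boolean
combinations of zero tests. An assignment \emph{reads bank $0$} if $b=0$, and it
\emph{reads bank $1$} otherwise.

For each $a\in V$ introduce two symbols $a^-$ and $a^+$. For each symbol $s$ take an
atom $p_s$, and put $\beta_s:=\square(p_s\wedge\bigwedge_{s'\ne s}\neg p_{s'})$. For a
non-empty set $A$ of symbols, put $\psi_A:=\bigvee_{s\in A}\beta_s$. We write $J^A$
for $J_\alpha^{\psi_A}$ and $\OS^A$ for $\OS^{\psi_A}$.

Put $Z_a:=J^{\{a^-\}}$. A star on a Boolean combination of zero tests means that each
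test $a=0$ is replaced by $Z_a$. Finally, put
\[
A_0:=\{a^-,a^+:a\text{ in bank }0\}\cup\{b^-\},\qquad
A_1:=\{a^-,a^+:a\text{ in bank }1\}\cup\{b^+\}.
\]
Let $\chi$ be the conjunction of the following formulas.
\begin{align}
&\textstyle\bigwedge_s\neg B_\alpha\neg\beta_s \label{c1}\\
&\textstyle\Diamond\bigwedge_{a\in V}Z_a \label{c2}\\
&\textstyle\bigwedge_{a\in V}\square J^{\{a^-,a^+\}}\ \wedge\
\bigwedge_{(a_1+a_2=a_3)\in\mathcal E}\square J^{\{a_1^+,a_2^+,a_3^-\}} \label{c3}\\
&\square(\gamma^*\wedge\Theta^*)\ \wedge\ \Diamond\Theta_0^* \label{c4}\\
&\OS^{A_0}Z_b\ \wedge\ \OS^{A_1}\neg Z_b \label{c5}
\end{align}

\begin{lemma}\label{lem:sound}
If $\chi$ is satisfiable in an independent model, there is a path.
\end{lemma}

\begin{proof}
Work in the problem of $\alpha$ at an index satisfying $\chi$. Each $J^A$ has a
constant truth value on each act, and every act meets the current moment. Hence the
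outer operators $\square$ and $\Diamond$ in \eqref{c2}--\eqref{c4} quantify over all
acts of the problem.

Let $D_s$ be the set of moments of the problem that satisfy $\beta_s$, and write $U_s$
for $U_{D_s}$. The sets $D_s$ are disjoint, and by \eqref{c1} they have positive
probability. Also, $D_{\psi_A}=\bigcup_{s\in A}D_s$. By Lemma~\ref{lem:mono}(i), an
act satisfies $J^A$ iff it maximizes $\sum_{s\in A}U_s$.

Let $x_*$ be an act witnessing \eqref{c2}. For each act $x$ define
\[
\Delta_s(x):=U_s(x)-U_s(x_*),\qquad x(a):=-\Delta_{a^-}(x).
\]
Since $x_*$ maximizes $U_{a^-}$, we have $x(a)\ge0$, with equality iff $x$ satisfies
$Z_a$. For each set $A$ occurring in \eqref{c3}, all acts maximize $\sum_{s\in A}U_s$,
so $\sum_{s\in A}\Delta_s(x)=0$ for every $x$. The first half of \eqref{c3} therefore
gives $\Delta_{a^+}(x)=x(a)$. The second half then says that the assignment
$a\mapsto x(a)$ solves $\mathcal E$. By \eqref{c4}, the assignment of every act
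satisfies $\gamma$ and $\Theta$, and that of some act $x_0$ satisfies $\Theta_0$.

We claim that for each act $x$ and each $e\in\{0,1\}$, some act $x'$ reads bank $e$
and agrees with $x$ on bank $e$. Put $D=D_{\psi_{A_e}}$. Choose $x'$ admissible given
$D$ such that $x'=x$ or $x\prec_D x'$. By \eqref{c5}, $x'$ reads bank $e$. By
Lemma~\ref{lem:mono}(ii), $\Delta_s(x)\le\Delta_s(x')$ for each $s\in A_e$. For $a$ in
bank $e$, the cases $s=a^+$ and $s=a^-$ together give $x(a)=x'(a)$. This proves the
claim.

Let $u_0$ be the content of bank $0$ of $x_0$, so that $\Init(u_0)$. Suppose that
$x_k$ reads bank $e$, whose content is $u_k$. Let $u_{k+1}$ be the content of its
other bank. By $\Theta$ we have $T(u_k,u_{k+1})$. By the claim, some act $x_{k+1}$
reads bank $1-e$ with content $u_{k+1}$. This recursion produces a path.
\end{proof}

\begin{lemma}\label{lem:complete}
If there is an eventually constant path in $\mathbb N^5$, then $\chi$ is satisfiable
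in a matrix model with entries in $\{0,1\}$.
\end{lemma}

\begin{proof}
Let $Q$ be the finite set consisting of the points of the path and the zero vector.
Choose $\nu:Q\to Q$ such that $T(u,\nu(u))$ for all $u$, with $\nu(0)=0$. For $u\in Q$
and $e\in\{0,1\}$, let $x_{u,e}$ be the assignment with $u$ in bank $e$, with $\nu(u)$
in bank $1-e$, and with $b=e$. Extend it to $V$ by Lemma~\ref{lem:normal}(i), making
$x_{0,0}$ identically zero.

Form a matrix with these assignments as rows and the symbols as columns. Row $x$ has
entry $x(a)$ in column $a^+$ and entry $-x(a)$ in column $a^-$. Let $p_s$ hold exactly
at the moment of column $s$, and evaluate $\chi$ at any column moment.

Formula \eqref{c1} is clear. The maximum of column $a^-$ is $0$, so $Z_a$ holds on $x$
iff $x(a)=0$. This gives \eqref{c2} and \eqref{c4}. For each set $A$ in \eqref{c3},
every row sums to $0$ over $A$, which gives \eqref{c3}. For \eqref{c5}, consider a row
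$x_{u,1-e}$, which does not read bank $e$. It agrees on bank $e$ with $x_{\nu(u),e}$.
In the remaining column of $A_e$, the latter row is greater by $1$. So every row that
is admissible given $A_e$ reads bank $e$, as required.

Finally, add a constant so that all entries lie in $\{0,\dots,N\}$ for some $N\ge1$.
Replace each column $s$ by $N$ columns satisfying $p_s$. The $j$-th of them has entry
$1$ where the old entry was at least $j$, and $0$ elsewhere. For every set $A$ of
symbols, this preserves both dominance and the order of row sums. So $\chi$ remains
true.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Given a deterministic machine, mark its halting location and give that location one
instruction, which stays there and does nothing. The machine halts iff it now has a
recurring run, and such a run is eventually constant. By Lemmas~\ref{lem:path},
\ref{lem:sound} and \ref{lem:complete}, it halts iff $\chi$ is satisfiable in
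$\mathcal C$. Hence validity is $\Pi^0_1$-hard.

For the upper bound, fix a formula and a number of moments. There are finitely many
choices for the temporal order, the cells, the acts, the ordering of indices by rank,
and the truth sets of the subformulas. For each choice, the existence of weights and
values that make these truth sets correct is a first-order statement about the real
field. The same is true if the model is required to be Bayesian. Such statements are
decidable \cite{tarski}. So satisfiability in a model, or a Bayesian model, of a given
size is decidable, and satisfiability is recursively enumerable.
\end{proof}

\subsection{Two variations}

One might suspect that finiteness is the cause of the trouble. Define \emph{countable
Bayesian models} by allowing countably many indices. We require that each $\mu_\alpha$
come from a probability measure of full support under which $\Val$ is integrable, and
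that beliefs be independent.

Admissible acts may now fail to exist, so we use Horty's rule for infinite choices
\cite{horty01,rb19}. With $D=D_\psi$, the formula $\OS^\psi\phi$ holds iff every act
$x$ with $x\cap D\not\subseteq\|\phi\|$ has some $x'\succ_D x$ such that
$x''\cap D\subseteq\|\phi\|$ whenever $x''=x'$ or $x'\preceq_D x''$. The other two
oughts do not occur in $\chi$, so their treatment is immaterial.

\begin{theorem}\label{thm:inf}
Validity of $\LJ$-formulas over countable Bayesian models is $\Pi^1_1$-hard.
\end{theorem}

\begin{proof}
It suffices to show that $\chi$ is satisfiable in such a model iff the machine has a
recurring run. The proof of Lemma~\ref{lem:sound} used finiteness only to find $x'$ in
the claim. Under the present rule, \eqref{c5} directly gives each act that does not
read bank $e$ a dominating act that does.

Conversely, take a path in $\mathbb N^5$ and build the matrix of
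Lemma~\ref{lem:complete}, now with countably many rows, omitting the passage to zeros
and ones. Let $N_k$ be the largest absolute entry of the $k$-th row. Give all indices
on the histories of that row weight $2^{-k}/(1+N_k)$, and normalize. This is a
countable Bayesian model, and \eqref{c1}--\eqref{c4} hold as before. Any row that
weakly dominates $x_{\nu(u),e}$ on $A_e$ has $b=e$, so \eqref{c5} holds too.
\end{proof}

The proposal in \cite{rb21} does not confine the conditions of doxastic oughts to
settled facts. To follow it, let $O_\alpha^\psi\phi$ hold iff
$x\cap\|\psi\|\subseteq\|\phi\|$ for every act $x$ that maximizes the expectation of
$\Val$ given $x\cap\|\psi\|$, among the acts of the current problem that meet
$\|\psi\|$. With this operator, the ordinary rationality constant is enough.

\begin{theorem}\label{thm:plain}
Over finite Bayesian models, validity is $\Pi^0_1$-hard for the language with
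$\square$, $K_\alpha$, $B_\alpha$, $\OS^\psi$, $O_\alpha^\psi$ and the unconditional
$J_\alpha$.
\end{theorem}

\begin{proof}
Take fresh atoms $r$ and $z_a$ for $a\in V$. Put $R:=K_\alpha r$, and redefine
$Z_a:=K_\alpha z_a$. These formulas are constant on acts. The formula
$\square J_\alpha\wedge\Diamond R\wedge\Diamond\neg R$ says that all acts have the same
expected utility $c$, and that both $R$ and $\neg R$ occur.

Assume this formula and \eqref{c1}. Let $\tau$ be $\top$, $Z_a$ or $\neg Z_a$. Let
$\psi$ be $\psi_A$ or $\neg\psi_A$, for a non-empty proper subset $A$ of the symbols.
For $\rho\in\{R,\neg R\}$, the condition $\rho\vee(\tau\wedge\psi)$ gives the
$\rho$-acts expectation $c$ and the other $\tau$-acts expectation $EU(x\mid D_\psi)$.
It meets no further acts. Hence
\[
\textstyle\bigwedge_\rho O_\alpha^{\rho\vee(\tau\wedge\psi)}\rho
\qquad\text{and}\qquad
\bigwedge_\rho\neg O_\alpha^{\rho\vee(\tau\wedge\psi)}\neg\rho
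\]
say that all $\tau$-acts satisfy $EU(x\mid D_\psi)<c$ and $EU(x\mid D_\psi)\le c$,
respectively. Since $c$ is a proper weighted average of the expectations given
$\psi_A$ and given $\neg\psi_A$, asserting the weak inequality for both expresses
equality.

In $\chi$, replace \eqref{c2} and \eqref{c3} by
$\square J_\alpha\wedge\Diamond R\wedge\Diamond\neg R$ and by formulas saying the
following. For each $A$ in \eqref{c3}, all acts have expectation $c$ given $\psi_A$.
Given $\beta_{a^-}$, the $Z_a$-acts have expectation $c$ and the other acts have less.
The proof of Lemma~\ref{lem:sound} now applies with $\Delta_s(x):=U_s(x)-cP(D_s)$.
Conversely, in the first matrix of Lemma~\ref{lem:complete} every row sums to $0$.
Duplicate each row, make $r$ true on one copy, and make $z_a$ true on the rows with
$x(a)=0$. This satisfies the modified formula with $c=0$.
\end{proof}

\section{Decidability and Logic Properties}\label{sec:pos}

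We return to $\LJ$ and to finite models.

\begin{theorem}\label{thm:dec}
Satisfiability is decidable in each of the following cases:
\begin{enumerate}[(a)]
\item for all $\LJ$-formulas, over all models;
\item for formulas whose constants $J_\alpha$ are all unconditional, over Bayesian
models;
\item for formulas whose subjective oughts are all unconditional, over Bayesian models.
\end{enumerate}
In each case, a satisfiable formula has a model in the class whose size is bounded by
a computable function of the formula and $|\Ags|$.
\end{theorem}

\begin{corollary}\label{cor:dich}
Form a sublanguage of $\LJ$ by deciding, for each of $\odot_{\mathcal S}$,
$\odot_{\mathcal B}$ and $J$, whether it is absent, only unconditional, or conditional.
Its logic over Bayesian models is $\Pi^0_1$-complete if $\odot_{\mathcal S}$ and $J$
are both conditional, and it is decidable otherwise.
\end{corollary}

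The corollary is immediate from Theorems~\ref{thm:main} and \ref{thm:dec}. By the last
paragraph of the proof of Theorem~\ref{thm:main}, it remains to prove the size bound.
We describe models through types, as is usual for products of modal logics \cite{gkwz}.
The main difficulty is that each act we keep may need dominating acts, which need
dominating acts in turn. We deal with this first.

\subsection{Bounding the number of acts}

Let $X$ be a finite set with preorders $\le_i$ for $i\in I$, and put $n=|I|$. For
$A\subseteq I$, let $\le_A$ be the intersection of the $\le_i$ with $i\in A$. Call $x$
\emph{$A$-maximal} if $x\le_A x'$ implies $x'\le_A x$.

Let $\Pi$ be the set of linear orderings of $I$. Write $\pi(i)$ for the position of
$i$ in $\pi$, and $\pi[k]$ for the set of the first $k$ elements. Let $\pi^A$ result
from moving the elements of $A$ to the front, keeping their relative order. This
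bookkeeping resembles the latest appearance records of \cite{gurevich}. Define
preorders on $X\times\Pi$ by
\[
(x,\pi)\sqsubseteq_i(x',\pi')\quad\text{iff}\quad
\pi'(i)<\pi(i),\ \text{ or }\ \pi'(i)=\pi(i)\text{ and }x\le_i x'.
\]

\begin{lemma}\label{lem:select}
For each $W\subseteq X$ there is a set $Y$ with
$W\times\Pi\subseteq Y\subseteq X\times\Pi$ and $|Y|\le|W|(1+n!)^{n+2}$ that has the
following property. For non-empty $A\subseteq I$, an element $(x,\pi)$ of $Y$ is
$A$-maximal in $Y$ iff $A$ is an initial segment of $\pi$ and $x$ is $A$-maximal in
$X$.
\end{lemma}

\begin{proof}
First, the stated condition characterizes $A$-maximality in $X\times\Pi$. If $A$ is
not initial in $\pi$, then $(x,\pi^A)$ is strictly above $(x,\pi)$ for
$\sqsubseteq_A$. If $A$ is initial, then $(x,\pi)\sqsubseteq_A(x',\pi')$ holds iff
$\pi'$ agrees with $\pi$ on $A$ and $x\le_A x'$. So it suffices to construct $Y$ such
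that, for each non-empty $A$, every element of $Y$ lies $\sqsubseteq_A$-below an
element of $Y$ that is $A$-maximal in $X\times\Pi$.

For each $i$, linearly extend the quotient order of $\le_i$. This gives a
$\le_i$-monotone map $h_i:X\to\mathbb N$ that identifies only $\le_i$-equivalent
elements. For $0\le k\le n$, choose $F(x,\pi,k)$ among the $x'$ with
$x\le_{\pi[k]}x'$ so as to maximize lexicographically the tuple $(h_i(x'))_{i\in I}$,
listed in the order $\pi$. For $l\ge k$, the definition gives two facts.
\begin{enumerate}[({F}1)]
\item $F(x,\pi,k)$ is $\pi[l]$-maximal.
\item If $\pi$ and $\pi'$ agree in their first $l$ places, then $F(x,\pi,k)$ and
$F(x,\pi',k)$ are $\le_i$-equivalent for every $i\in\pi[l]$.
\end{enumerate}

Put $Y_{n+1}=W\times\Pi$. For $k=n,\dots,0$, let $Y_k$ consist of all pairs
$(F(x,\pi',k),\pi')$ such that $(x,\pi)\in Y_j$ for some $j>k$ and some $\pi$ agreeing
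with $\pi'$ in the first $k$ places. Let $Y=\bigcup_kY_k$. Each stage multiplies the
total size by at most $1+n!$, which gives the bound.

Take $(x,\pi)\in Y_k$ and a non-empty $A$. Let $l$ be greatest with
$\pi[l]\subseteq A$, and put $\pi'=\pi^A$. Then $\pi'$ agrees with $\pi$ in the first
$l$ places, and every other element of $A$ is strictly earlier in $\pi'$ than in
$\pi$. So we need only find an $A$-maximal $x'$ with $(x',\pi')\in Y$ and
$x\le_{\pi[l]}x'$.

If $l<k$, take $x'=F(x,\pi',l)$. Then $(x',\pi')\in Y_l$ and $x\le_{\pi[l]}x'$. If
$l\ge k$, then $k\le n$, and $x=F(x_0,\pi,k)$ for some $(x_0,\pi_0)\in Y_j$, where
$j>k$ and $\pi_0$ agrees with $\pi$ in the first $k$ places. Take $x'=F(x_0,\pi',k)$.
Then $(x',\pi')\in Y_k$, and (F2) gives $x\le_{\pi[l]}x'$. In both cases $x'$ is
$A$-maximal by (F1), since $A=\pi'[\,|A|\,]$ and $|A|\ge l$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dec}}

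Let $\phi$ be satisfied in a model $\mathcal M$, which is Bayesian in cases (b) and
(c). `Bounded' will mean bounded by a computable function of $\phi$ and $|\Ags|$. We
replace a bounded number of problems of $\mathcal M$ by small tables, and then we
assemble the tables into a model with one value function.

\paragraph{Step 1: types, labels and kinds.}
Let $\Gamma$ consist of the subformulas of $\phi$, including its conditions, and of
$\square\psi$ for each condition $\psi$. The \emph{type} of an index is the set of
formulas of $\Gamma$ true at it. The \emph{label} of a set of indices is the set of
their types. The \emph{kind} of a moment $m$ is the set of tuples
$(t,(\lambda_\alpha)_{\alpha\in\Ags})$ such that some index of $m$ has type $t$ and,
for each $\alpha$, lies in a cell of $\alpha$ with label $\lambda_\alpha$. The number
of kinds is bounded.

A kind determines the labels of $\alpha$'s cells at the moment, which we call its
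\emph{$\alpha$-labels}. Every kind realized in $\mathcal M$ has two properties, the
first by $(\mathtt{IA})$.
\begin{enumerate}[({K}1)]
\item Every selection of one $\alpha$-label for each $\alpha$ occurs in one of its
tuples.
\item If $\lambda$ is an $\alpha$-label, the types in the tuples with
$\alpha$-component $\lambda$ are exactly the members of $\lambda$.
\end{enumerate}
For each agent and each realized kind, choose a problem of that agent containing a
moment of that kind. Steps 2 and 3 are applied separately to each chosen problem.

\paragraph{Step 2: shrinking a problem.}
Fix a chosen problem of $\alpha$. Let $X$ be its set of acts and $I$ the set of kinds
of its moments. For $i\in I$, let $D_i$ be the set of its moments of kind $i$, and fix
$m_i\in D_i$. We identify $A\subseteq I$ with $\bigcup_{i\in A}D_i$. For each
condition $\psi$ of $\phi$, the set $D_\psi$ has this form, and we say that $\psi$
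\emph{selects} the corresponding $A$.

Put $x\le_i x'$ if $x=x'$ or $x\preceq_{D_i}x'$. These relations are preorders. For
non-empty $A$, the $A$-maximal acts are the acts admissible given $A$.

Let $O_i$ be the set of acts containing an objectively optimal cell at $m_i$. This set
is non-empty and upward closed for $\le_i$. Indeed, suppose that $x\preceq_{m_i}x'$,
that $L\subseteq x$ is objectively optimal at $m_i$, and that $L'\subseteq x'$ is a
cell at $m_i$. If $L'\preceq_{m_i}L''$, then $L\preceq_{m_i}L''$, and hence
$L''\preceq_{m_i}L\preceq_{m_i}L'$. So $L'$ is objectively optimal.

Choose a bounded set $W\subseteq X$ that contains the following acts.
\begin{itemize}
\item For each $i\in I$ and each $\alpha$-label $\lambda$ of $i$, an act containing a
cell at $m_i$ with label $\lambda$. We take this cell objectively optimal if possible.
\item For each non-empty $A\subseteq I$, one act of each label occurring among the acts
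admissible given $A$, itself admissible given $A$. We do the same for the acts best
given $A$.
\end{itemize}

We now construct a bounded set $Y$ with preorders $\sqsubseteq_i$ and a map
$g:Y\to X$. Say that $Y'\subseteq Y$ \emph{represents} $X'\subseteq X$ if
$X'\cap W\subseteq g(Y')\subseteq X'$. We need three properties.
\begin{enumerate}[({R}1)]
\item $W\subseteq g(Y)$, and each $O_i$ is represented by a set $O_i'$ that is upward
closed for $\sqsubseteq_i$.
\item If $A\ne\emptyset$ is selected by the condition of a subjective ought in $\phi$,
the $A$-maximal elements of $Y$ represent the acts admissible given $A$.
\item In cases (b) and (c), there are functions $v_i:Y\to\mathbb R$ that preserve
$\sqsubseteq_i$ and its strict part. For each $A\ne\emptyset$, the maximizers of
$\sum_{i\in A}v_i$ represent the acts best given $A$. If such an $A$ is selected by the
condition of a constant $J$ in $\phi$, then $y$ is a maximizer iff $g(y)$ is best given
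$A$.
\end{enumerate}
In cases (b) and (c), Lemma~\ref{lem:mono} shows that $U_i:=U_{D_i}$ preserves $\le_i$
and its strict part. It also shows that the best acts given $A$ are the maximizers of
$\sum_{i\in A}U_i$.

In case (c), let $Y$ consist of $W$ and one $I$-maximal act $\le_I$-above each member
of $W$. Let $g$ be the inclusion, and restrict $\le_i$, $O_i$ and $U_i$ to $Y$. Then
(R1) is clear. An element is $I$-maximal in $Y$ iff it is so in $X$, which gives (R2).
Property (R3) holds because $W$ contains a best act for each $A$.

In cases (a) and (b), take $Y$ from Lemma~\ref{lem:select} and put $g(x,\pi)=x$. The
lemma gives (R2), and the sets $O_i'=\{(x,\pi)\in Y:\pi(i)=1,\ x\in O_i\}$ give (R1).
In case (b), put
\[
v_i(x,\pi):=U_i(x)-N\pi(i),\qquad\text{where }N>2\sum_{i\in I}\max_{x\in X}|U_i(x)|.
\]
These functions preserve $\sqsubseteq_i$ and its strict part. Since
$W\times\Pi\subseteq Y$, the maximizers of $\sum_{i\in A}v_i$ are the pairs
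$(x,\pi)\in Y$ such that $A$ is initial in $\pi$ and $x$ is best given $A$. In case (b)
the constants $J$ select only $A=I$, which is initial in every $\pi$. Hence (R3)
holds.

\paragraph{Step 3: the table of a problem.}
The rows of the table are the pairs $(y,e)\in Y\times\{0,1\}$. Its columns are the
triples $(i,d,z)$ with $i\in I$, $d\in\{0,1\}$ and $z\in Y\cup\{*\}$. We say that this
column has kind $i$. The entry in row $(y,e)$ and column $(i,d,z)$ is
\[
\begin{cases}
3&\text{if }e=d\text{ and }y\in O_i',\\
2&\text{if }e=d\text{ and }y\notin O_i',\\
1&\text{if }e\ne d,\ z\in Y\text{ and }z\sqsubseteq_i y,\\
0&\text{if }e\ne d,\ z\in Y\text{ and }z\not\sqsubseteq_i y,\\
f_i(y)&\text{if }e\ne d\text{ and }z=*.
\end{cases}
\]
Here $f_i$ is a $\sqsubseteq_i$-monotone function with values below $2$. In each
column, one copy of $Y$ supplies the objectively optimal cells while the other records
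the preorder.

In case (a), take $f_i=0$. In cases (b) and (c), let $\sigma_i(y)$ be the sum of the
entries of row $(y,e)$ in the columns of kind $i$ other than $(i,1-e,*)$. This sum does
not depend on $e$, and it is constant on $\sqsubseteq_i$-equivalence classes. Put
$f_i:=N_1v_i-\sigma_i-N_2$. We choose $N_1>0$ so large that every $f_i$ is monotone,
and then $N_2$ so large that every $f_i$ is below $2$.

Each position of the table also carries a non-empty set of labels. Consider a position
in row $(y,e)$ and a column of kind $i$. If its entry is $3$, it carries the labels of
the objectively optimal cells of $g(y)$ at $m_i$. Otherwise it carries the labels of
all cells of $g(y)$ at moments in $D_i$. The table has the following properties.
\begin{enumerate}[({T}1)]
\item The labels in a column of kind $i$ are exactly the $\alpha$-labels of $i$. The
labels at its greatest entries are exactly those of the objectively optimal cells at
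$m_i$.
\item The union of the labels in row $(y,e)$ is the label of $g(y)$.
\item Row $(y,e)$ is at most row $(y',e')$ in all columns of kind $i$ iff $e=e'$ and
$y\sqsubseteq_i y'$.
\item In cases (b) and (c), row $(y,e)$ sums to $N_1v_i(y)-N_2$ over the columns of
kind $i$.
\end{enumerate}
Property (T1) follows from (R1) and the choice of $W$, using the rows with $e\ne d$ for
its first sentence. Properties (T2) and (T4) hold by construction. In (T3), the
direction from right to left follows from upward closure of $O_i'$, transitivity, and
monotonicity of $f_i$. For the converse, a column with $d=e$ forces $e'=e$, and the
column $(i,1-e,y)$ then forces $y\sqsubseteq_i y'$.

\paragraph{Step 4: assembling the tables.}
Regard the rows and columns of different tables as distinct. We build a model
$\mathcal M'$ whose \emph{main moments} are the tuples
$((c_\alpha)_{\alpha\in\Ags},\varepsilon)$. Here $\varepsilon\in\{-1,1\}$, each
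$c_\alpha$ is a column of one of $\alpha$'s tables, and all the $c_\alpha$ have the
same kind $i$. Every agent has columns of every realized kind, so every column occurs
in a main moment.

At this moment, $\alpha$ has one cell for each pair $(r_\alpha,\lambda_\alpha)$ such
that $r_\alpha$ is a row of the table of $c_\alpha$ and $\lambda_\alpha$ is a label at
position $(r_\alpha,c_\alpha)$. An index is given by one such pair for each agent and a
type $t$ with $(t,(\lambda_\alpha)_\alpha)\in i$. We say that $t$ is \emph{assigned} to
the index. The atoms in $t$ are the atoms true there, and the value of the index is
\[
\varepsilon N_3+\sum_{\alpha\in\Ags}\mathrm{entry}(r_\alpha,c_\alpha).
\]
We take $N_3$ so large that these values exceed all values of $\mathcal M$ when
$\varepsilon=1$ and lie below all of them when $\varepsilon=-1$. Two indices are
$\sim_\alpha$-related iff they have the same row $r_\alpha$.

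To obtain a tree, put a root below the main moments and add one terminal successor for
each of their indices. At the added moments, the whole moment is each agent's only cell
and also her act, and all indices get rank $0$ and weight $1$. Then $(\mathtt{NC})$,
$(\mathtt{OAC})$ and $(\mathtt{Unif\text{-}H})$ are clear, and $(\mathtt{IA})$ follows
from (K1). The size of $\mathcal M'$ is bounded. Each table of $\alpha$ has become a
problem of $\alpha$ whose acts are its rows.

By (K2) and (T1), the types assigned within a cell $(r,\lambda)$ are exactly the
members of $\lambda$. Hence the types assigned at a main moment built from kind $i$ are
exactly the types occurring in $i$. By (T2), the types assigned within the act $(y,e)$
form the label of $g(y)$.

Within a state for $\alpha$, the value of an index is $\alpha$'s entry plus a constant.
So dominance for $\alpha$ at a main moment is comparison of entries in $c_\alpha$. By
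(T1), the objectively optimal cells have the same labels as those at $m_i$. By (T3),
for $A\ne\emptyset$, the act $(y,e)$ is admissible given the moments built from kinds
in $A$ iff $y$ is $A$-maximal in $Y$.

\paragraph{Step 5: beliefs.}
Fix a table of $\alpha$ and a row $r=(y,e)$. We define $\alpha$'s ranks and weights on
the act $r$.

\emph{Case (a).} Put $x=g(y)$. For each type $t$ in the label of $x$, let $x_t$ be the
set of indices of $x$ of type $t$, and let $r_t$ be the set of indices of $r$ assigned
$t$. Give every index in $r_t$ the least rank occurring in $x_t$. Choose positive
weights on $r_t$ subject to two requirements. Their total is the weight of the
least-ranked part of $x_t$, and the weighted mean of $\Val$ on $r_t$ is the expectation
of $\Val$ given $x_t$ in $\mathcal M$. This is possible by the choice of $N_3$, because
both signs of $\varepsilon$ occur in $r_t$.

By Remark~\ref{rem:rank}, conditioning $r$ and $x$ on the same non-empty set of these
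types gives the same distribution of types and the same expected value. In particular,
$EU(r\mid A)=EU(g(y)\mid A)$ for every $A\ne\emptyset$. Since $g(Y)$ contains an act
that is best given $A$, the row $r$ is best given $A$ iff $g(y)$ is.

\emph{Cases (b) and (c).} Give every index rank $0$. As weights on $r$, use the
probabilities of the following procedure, in which each choice is uniform. Choose a
column of the table, then a main moment with that column, then a state for $\alpha$ at
that moment, and finally an index of $r$ in that state. All weights are positive, and
only the last choice depends on $r$. So $\mathcal M'$ is Bayesian.

The part of the value not contributed by $\alpha$'s entry depends only on the state, so
its expectation given $A$ is the same for all rows. By (T4), $EU((y,e)\mid A)$ is then
an increasing affine function of $\sum_{i\in A}v_i(y)$, the same function for all rows.
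Thus (R3) describes the best acts of $\mathcal M'$.

\paragraph{Step 6: preservation of truth.}
We show by induction that a formula of $\Gamma$ holds at an index of a main moment iff
it belongs to the assigned type $t$. We treat $\square\psi$ before any formula with
condition $\psi$. Atoms and Boolean connectives are immediate.

The cases of $\square$, $[\alpha]$ and $K_\alpha$ follow from Step 4. The types
assigned in the relevant moment, cell or act form the label of a moment, cell or act of
$\mathcal M$, and this label contains $t$. The case of $\odot[\alpha]$ follows because
$t$ occurs at $m_i$ and the labels of the objectively optimal cells agree.

For the remaining operators, let $(y,e)$ be $\alpha$'s row at the index, and compare
with an index of type $t$ in $g(y)$. In case (a), $B_\alpha^\psi\theta$ is preserved by
Step 5. In cases (b) and (c), it is equivalent in both models to
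$K_\alpha(\psi\to\theta)$, whose truth depends only on the label of the act.

By induction, a condition $\psi$ selects the same set $A$ in the table as in the
original problem. If $A=\emptyset$, the oughts and the constant with this condition are
true in both models. Suppose that $A\neq\emptyset$. The indices of an act that lie in
$D_\psi$ are those whose type contains $\square\psi$. Hence the truth of
$\OS^\psi\theta$ depends only on the set of labels of the acts admissible given $A$.
This set is preserved by Step 4, (R2) and the choice of $W$. Likewise, the truth of
$\OB^\psi\theta$ depends only on the set of labels of the acts best given $A$, which is
preserved by Step 5 and the choice of $W$. Finally, if $J_\alpha^\psi\in\Gamma$, Step 5
shows that $(y,e)$ is best given $A$ iff $g(y)$ is.

Some type containing $\phi$ occurs in a realized kind, so it is assigned to an index of
a main moment. Hence $\mathcal M'$ satisfies $\phi$. \qed

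\section{Conclusion}

The program of \cite{rb21} calls for a logic in which obligations respond to
information and beliefs justify choices. Proposition~\ref{prop:newcomb} gives a reason
to want act-independent beliefs as well, since they keep expected utility in agreement
with dominance. For the language $\LJ$, no effective proof system captures the
resulting logic. Theorem~\ref{thm:dec} gives three ways to recover decidability over
finite models: allow beliefs to depend on acts, use justification only unconditionally,
or use the subjective ought only unconditionally. Each of them includes the whole
language of \cite{rb21}, interpreted with one value function.

The negative results concern extensions of that language by a justification constant.
They do not affect model checking on a given finite model with rational data. Our size
bounds are computable but large, and we have determined neither the exact complexity of
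the decidable cases nor Hilbert systems for them. Another natural question is how
Corollary~\ref{cor:dich} changes when conditions may describe the agent's own action.
Theorem~\ref{thm:plain} shows that the boundary then moves.

\end{document}
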